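\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The error of the Thouless-Anderson-Palmer equations for the
Ghatak-Sherrington model in a worst-case crystal field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Thouless-Anderson-Palmer equations of the spin-$S$
Ghatak-Sherrington model when the crystal field is an arbitrary vector in
$\R^N$, chosen after the disorder. For every $\beta>0$, with high probability,
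such fields produce an error at least of order one in each direction of $\R^N$,
and in particular at any prescribed site. For $\beta S^2<1/4$ this is sharp: the
Euclidean norm of the error is bounded independently of $N$, simultaneously for
all crystal and external fields. For $\beta S^2\ge 2/3$, suitable crystal and
external fields make this norm of order $\sqrt N$.
\end{abstract}

\section{Introduction and main results}

Fix an integer $S\ge1$ and let $\Sigma=\{0,\pm1,\dots,\pm S\}$. With
site-dependent fields, the Ghatak-Sherrington (GS) model has Hamiltonian
\begin{equation}\label{ham}
H_N(\sigma)=\sum_{i<j}J_{ij}\sigma_i\sigma_j+\sum_{i=1}^N D_i\sigma_i^2
+\sum_{i=1}^N h_i\sigma_i,\qquad \sigma\in\Sigma^N .
\end{equation}
Here $J$ is the symmetric matrix with zero diagonal and entries
$J_{ij}=\beta g_{ij}/\sqrt N$, where $\beta>0$ and $(g_{ij})_{i<j}$ are
independent standard Gaussians. The vector $D\in\R^N$ is the crystal field and
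$h\in\R^N$ is the external field. The model with constant fields goes back to
\cite{GS}, and its free energy was computed by Panchenko \cite{Pan}. Sending
every $D_i$ to $+\infty$ gives the Sherrington-Kirkpatrick (SK) model.

Let $\la\cdot\ra$ denote the average for the probability measure proportional to
$e^{H_N}$, and put
\[
m_i=\la\sigma_i\ra,\qquad p_i=\la\sigma_i^2\ra,\qquad v_i=p_i-m_i^2 .
\]
Let $\rho_{y,d}$ be the law on $\Sigma$ proportional to $e^{ys+ds^2}$, with mean
$\psi(y,d)$ and second moment $\phi(y,d)$. The Thouless-Anderson-Palmer (TAP)
equations \cite{TAP,Yok} assert that the errors
\begin{equation}\label{err}
r^m_i=m_i-\psi(\xi_i,\Delta_i),\qquad r^p_i=p_i-\phi(\xi_i,\Delta_i)
\end{equation}
are small, where
\[
\xi_i=h_i+(Jm)_i-(Wv)_i\,m_i,\qquad \Delta_i=D_i+\tfrac12 (Wv)_i .
\]
There are two usual choices for the matrix $W$ in the Onsager correction:
\[
W^0_{ij}=\beta^2/N\qquad\text{and}\qquad W^1_{ij}=J_{ij}^2 .
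\]
The second is the one in Yokota's prediction \cite{Yok}. We treat both, and we
write $r^m(D,h)$ and $r^p(D,h)$ for the two error vectors in $\R^N$.

For the SK model at high temperature, the TAP equations were proved by Talagrand
\cite{Tal} and Chatterjee \cite{Cha}, and by a dynamical method in \cite{ABSY}.
For the GS model they are due to Auffinger and Chen \cite{AC}. For small $\beta$
and all constant fields $D\in\R$, $h\ge0$, they bound the mean square error at
one site by $K/\sqrt N$, with $(W^0v)_i$ replaced by its deterministic limit.
The overlaps and local fields of the GS model were studied further in
\cite{SW,CF}. In these results the fields are fixed before the disorder is drawn.
Recent work on sampling from the SK model controls the TAP approximation for the
random fields generated by stochastic localization \cite{DLSS,HLY,DHMR}. The
preprint \cite{OAI} compares the SK magnetization with a TAP fixed point under a
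stability condition; see the account in \cite[Section 1.2]{DHMR}. It is the
closest work we know to our upper bound, and the two may overlap for Ising spins.

A notable feature of \cite{AC} is that one range of temperatures serves for all
values of the crystal field. We ask how far this uniformity goes. Given one
typical sample of $J$, how accurate are the equations in the worst field
$D\in\R^N$? The question is natural here because $D$ decides which sites are
occupied. A site with $D_i=-\infty$ is vacant and a site with $D_i=+\infty$
carries an Ising spin, so the family \eqref{ham} contains the SK models on all
principal submatrices of $J$.

In the statements below, $W$ is either $W^0$ or $W^1$, $|\cdot|$ is the Euclidean
norm, and $K$ depends only on $\beta$ and $S$. We begin with an example showing
that a uniform statement must fail before the critical point $\beta S^2=1$ of the
SK model.

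\begin{proposition}\label{lowT}
Let $\beta S^2\ge 2/3$. With probability tending to one, there exist
$D,h\in\R^N$ such that $|r^m(D,h)|\ge\sqrt N/K$.
\end{proposition}

Our main result is a lower bound that holds however high the temperature is. It
uses no external field.

\begin{theorem}\label{lower}
Let $\beta>0$. With probability at least $1-Ke^{-N/K}$, for every unit vector
$u\in\R^N$ there exists $D\in\R^N$ such that
\[
u\cdot r^p(D,0)\ge 1/K .
\]
\end{theorem}

Taking for $u$ a coordinate vector, we see that the equation at any given site
can be made wrong by a constant. Thus the single-site estimate of \cite{AC} has
no version that is uniform over $D\in\R^N$, with any vanishing rate. The fields
we construct are very large in absolute value at most sites, and we make no claim
about fields restricted to a fixed bounded interval. At high temperature the
lower bound has the right order.

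\begin{theorem}\label{upper}
Let $\beta S^2<1/4$. With probability at least $1-Ke^{-N/K}$,
\[
\sup_{D,h\in\R^N}\ \sum_{i=1}^N\Big(r^m_i(D,h)^2+r^p_i(D,h)^2\Big)\le K .
\]
On the same event, for all $D$ and $h$, every exact solution $(\bar m,\bar p)$ of
the TAP equations with $W=W^0$ satisfies $|m-\bar m|+|p-\bar p|\le K$.
\end{theorem}

So for $\beta S^2<1/4$ the convex hull of $\{r^p(D,0):D\in\R^N\}$ lies between
two centered Euclidean balls whose radii do not depend on $N$. This determines
the worst-case error in every seminorm $\mathcal N$ on $\R^N$ at once:
\[
K^{-1}\max_{|x|\le1}\mathcal N(x)\le\sup_{D\in\R^N}\mathcal N\big(r^p(D,0)\big)
\le K\max_{|x|\le1}\mathcal N(x).
\]
For constant fields, Theorem \ref{upper} and the symmetry between sites give
$\E(r^m_N)^2+\E(r^p_N)^2\le K/N$, the rate known for the SK model. We do not
determine where between $1/4$ and $2/3$ the conclusion of Theorem \ref{upper}
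ceases to hold.

Theorem \ref{lower} is suggested by the sum over triangles
$\sum_{j,k}J_{ij}v_jJ_{jk}v_kJ_{ki}$, which follows the Onsager term in the
expansion of Plefka \cite{Ple} and Georges and Yedidia \cite{GY}. This sum is of
order $N^{-1/2}$ in a fixed field, but one can bias it by choosing which sites
$j$ to occupy. Our proof uses no expansion. We plant a bias of size $\eps$ in the
disorder, with hidden signs. A crystal field that knows the signs gains an error
of order $\eps$, while returning to the true law of the disorder costs only
$O(\eps^2)$. For Theorem \ref{upper}, the main point is that the third cumulants
of the spins, over all possible fields, form a set of small Gaussian width.

Section \ref{sec2} proves concentration of the one-site marginals, first for a
fixed reference measure and then uniformly. Section \ref{sec3} contains the
proofs of the two theorems, and Section \ref{sec4} that of Proposition
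\ref{lowT}.

\section{Concentration of marginals}\label{sec2}

We recenter the Gibbs measure at a solution of the TAP equations, an idea used
for the SK model by Bolthausen \cite{Bol}, and we take this solution as the
parameter in place of the fields. Let $\mu=\otimes_i\mu_i$ be a product measure
on $\Sigma^N$ with mean $\bar m$. Put $x=\sigma-\bar m$ and
$\bar v=N^{-1}\int|x|^2d\mu$. For a symmetric matrix $A$ and $t\in[0,1]$, define
the probability measure
\begin{equation}\label{P}
P_{A,t,\mu}(\sigma)\ \propto\
\exp\Big(\frac12\,x\cdot Ax-\frac{t\beta^2\bar v}{2}|x|^2\Big)\mu(\sigma).
\end{equation}
Let $\delta(A,t,\mu)$ be the vector with coordinates
$\delta_{i,s}=P_{A,t,\mu}(\sigma_i=s)-\mu_i(s)$, for $i\le N$ and $s\in\Sigma$.
We say that an event is \emph{overwhelming} if it has probability at least
$1-Ke^{-N/K}$. Constants $K$ may change from line to line. They may depend on the
parameters $\alpha$ and $\lambda$ below, but never on $N$ or $\mu$.

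\begin{proposition}\label{fixed}
Let $0<\alpha\le1$ satisfy $4\beta S^2\sqrt\alpha<1$. Let $\mu$ be a
deterministic product measure under which all spins outside a set $V$ vanish,
where $|V|\le\alpha N$. Then
\begin{equation}\label{second}
\E|\delta(J,1,\mu)|^2\le K .
\end{equation}
If in addition every $\mu_i$ is symmetric, and $\sigma_i^2$ is $\mu_i$-almost
surely constant for $i$ outside a set $I$, then
\begin{equation}\label{mean}
|\E\,\delta(J,1,\mu)|\le K\big(|I|/N+N^{-1/2}\big).
\end{equation}
\end{proposition}

\begin{proposition}\label{unif}
If $4\beta S^2<1$, the event $\{\sup_\mu|\delta(J,1,\mu)|\le K\}$ is
overwhelming, where the supremum is over all product measures on $\Sigma^N$.
\end{proposition}

We first recall some standard Gaussian facts \cite{AGZ,Ver}. We write
$\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $A_{UV}$ for
a block of $A$, and $A_V=A_{VV}$. If $|V|\le\alpha N$ and
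$\lambda>2\beta\sqrt\alpha$, the event $\{\|J_V\|\le\lambda\}$ is overwhelming.
If $f$ is $L$-Lipschitz for the Frobenius norm, then
$\log\E e^{t(f(J)-\E f(J))}\le t^2\beta^2L^2/N$. Hence
\begin{equation}\label{conc}
\mathbb P\big(|f(J)-\E f(J)|\ge t\big)\le2\exp\big(-Nt^2/(4\beta^2L^2)\big).
\end{equation}
By the entropy inequality, if the law of a random matrix $\tilde J$ has relative
entropy $\mathcal H$ with respect to that of $J$, then also
\begin{equation}\label{transport}
\E f(\tilde J)-\E f(J)\le2\beta L\sqrt{\mathcal H/N}.
\end{equation}

Since the spins are bounded, all the Gibbs averages below are bounded by a power
of $N$, uniformly in the couplings and the fields. The complement of an
overwhelming event therefore contributes at most $K/N$ to their expectations, and
we discard it without further comment. Similarly, our functions $f$ will be
bounded by a power of $N$ and Lipschitz only on the convex set
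$\{\|A_V\|\le\lambda\}$. We apply \eqref{conc} and \eqref{transport} to an
extension of $f$ from that set with the same bound and Lipschitz constant. In a
union bound, the event $\{\|J_V\|>\lambda\}$ is then counted only once.

Fix $\lambda>0$ with $2\lambda S^2<1$. We call a probability measure on
$\Sigma^N$ \emph{regular} if it is proportional to
\begin{equation}\label{reg}
e^{\sigma\cdot A\sigma/2}\prod_{i}\nu_i(\sigma_i),\qquad \|A\|\le\lambda,
\end{equation}
where the $\nu_i$ are arbitrary probability measures on $\Sigma$. One-site terms
can be absorbed in the $\nu_i$. Thus $P_{A,t,\mu}$ is regular whenever the spins
outside $V$ vanish and $\|A_V\|\le\lambda$. A function
$G(\sigma)=\sum_iG_i(\sigma_i)$ is called \emph{additive}, and we put
$\|G\|^2=\sum_i\max_s G_i(s)^2$. Brackets, variances and covariances refer to the
spin measure under consideration. With $\dot\sigma=\sigma-\la\sigma\ra$, set
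\[
\chi=\la\dot\sigma\dot\sigma^T\ra,\qquad c_G=\Cov(G,\sigma),\qquad
T_G=\Cov(G,\dot\sigma\dot\sigma^T).
\]
The next lemma rests on the decomposition of Bauerschmidt and Bodineau
\cite{BB}, which is the source of the constant $1/4$.

\begin{lemma}\label{moments}
For a regular measure and an additive function $G$,
\[
\la|G-\la G\ra|^3\ra^{1/3}+|c_G|+\|T_G\|_F\le K\|G\|,\qquad \|\chi\|\le K .
\]
Suppose also that all $\nu_i$ are symmetric, that $u\in\R^N$, and that
$\nu_i=\rho_{0,d_i}$ with $|d_i|\le\beta^2S^2$ whenever $u_i\ne0$. Then
$\Var(\sum_iu_i\sigma_i^2)\ge|u|^2/K$.
\end{lemma}

\begin{proof}
Let $R=(A+\lambda\Id)^{1/2}$, so that $\|R\|^2\le2\lambda$. Let $Y=R\sigma+Z$,
where $Z$ is an independent standard Gaussian vector, and extend $\la\cdot\ra$ to
the pair $(\sigma,Y)$. Define
\[
L_i(a)=\log\sum_{s}\nu_i(s)e^{as-\lambda s^2/2},\qquad
\Gamma_i(a)=\sum_sG_i(s)\nu_i(s)e^{as-\lambda s^2/2-L_i(a)} .
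\]
Then $0\le L_i''\le S^2$, $|L_i'''|\le K$ and
$|\Gamma_i'|+|\Gamma_i''|\le K\max|G_i|$. We write $L'(Ry)$ for the vector with
entries $L_i'((Ry)_i)$, and likewise for the other derivatives. Put
$\Lambda(y)=\diag L''(Ry)$.

Given $Y$, the spins are independent, and $\sigma_i$ has law proportional to
$\nu_i(s)e^{(RY)_is-\lambda s^2/2}$. The density of $Y$ is proportional to
$e^{-\Phi}$, where
\[
\Phi(y)=\frac{|y|^2}2-\sum_iL_i((Ry)_i),\qquad
\nabla^2\Phi=\Id-R\Lambda R\succeq(1-2\lambda S^2)\Id .
\]
By the Bakry-\'Emery criterion \cite{BGL}, $Y$ satisfies the Poincar\'e
inequality and Gaussian concentration with constants independent of $N$. The
conditional mean of $G$ is $\sum_i\Gamma_i((RY)_i)$, a $K\|G\|$-Lipschitz
function of $Y$. Together with Hoeffding's inequality given $Y$, this bounds the
third moment. Since $u\cdot\sigma$ is additive with norm $S|u|$, the bounds on
$\chi$ and $c_G$ follow.

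Next write
\begin{equation}\label{split}
\dot\sigma=\eta+b(Y),\qquad \eta=\sigma-L'(RY),\qquad b(y)=L'(Ry)-\la\sigma\ra .
\end{equation}
The map $b$ is centered and $K$-Lipschitz. For a symmetric matrix $M$, the
Poincar\'e inequality gives $\la|Mb|^2\ra\le K\|M\|_F^2$, and then
$\Var(b\cdot Mb)\le K\la|Mb|^2\ra\le K\|M\|_F^2$. Conditional independence gives
$\la(\eta\cdot Mb)^2\ra\le S^2\la|Mb|^2\ra$. Finally, $\eta\cdot M\eta$ has
conditional variance at most $K\|M\|_F^2$, and its conditional mean
$\tr(M\Lambda(Y))$ is $K\|M\|_F$-Lipschitz. Hence
$\Var(\dot\sigma\cdot M\dot\sigma)\le K\|M\|_F^2$. By the Cauchy-Schwarz
inequality, $|\tr(MT_G)|\le K\|G\|\|M\|_F$, which bounds $T_G$.

For the last claim, the variance is at least
$\sum_iu_i^2\la\Var(\sigma_i^2\mid Y)\ra$. By symmetry $(RY)_i$ is centered, and
its variance is at most $K$. So $|(RY)_i|\le K$ with probability at least $1/2$.
On this event, if $u_i\ne0$, each value of $\sigma_i$ has conditional probability
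at least $1/K$, and therefore $\Var(\sigma_i^2\mid Y)\ge1/K$.
\end{proof}

The bound on $\|T_G\|_F$ alone gives only $K\sqrt N$ for the supremum in the next
lemma. To do better we apply twice the covariance representation of Helffer and
Sj\"ostrand \cite{HS}, in its semigroup form. The Gaussian width of a set of
gradients plays a related role in Eldan's work on the naive mean field
approximation \cite{Eld}.

\begin{lemma}\label{width}
Fix a deterministic symmetric matrix $A$ with $\|A\|\le\lambda$. Then
\[
\E\sup_{\nu,G}|\tr(JT_G)|\le K,
\]
where the supremum is over all $\nu_1,\dots,\nu_N$ in \eqref{reg} and all
additive $G$ with $\|G\|\le1$.
\end{lemma}

\begin{proof}
We keep the notation of the previous proof.

\emph{Step 1: a convex set of small width.} A \emph{word} of length $k\ge0$ is a
product of $k$ matrices, each equal to $R/\sqrt{2\lambda}$ or to a diagonal
matrix with entries in $[-1,1]$. Choose $\kappa>1$ such that
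$\gamma=1-2\lambda S^2\kappa^3>0$. On the linear span of the words, define
\[
\|X\|_*=\inf\Big\{\sum_a|c_a|\kappa^{k_a}:\ X=\sum_ac_aX_a,\
X_a\text{ a word of length }k_a\Big\}.
\]
This norm is submultiplicative, invariant under transposition, and at least the
operator norm. Moreover $\|R\Lambda(y)R\|_*\le1-\gamma$ for all $y$.

Let $\mathcal C_{k,l}$ be the set of matrices $X\diag(u)X'$, where $|u|\le1$ and
$X,X'$ are words of lengths $k,l$. Let $\mathcal C$ be the closed convex hull of
$\bigcup_{k,l}\kappa^{-k-l}\mathcal C_{k,l}$. This set is symmetric, does not
depend on $\nu$ or $G$, and satisfies
\begin{equation}\label{ideal}
X\,\mathcal C\,X'\subset\|X\|_*\|X'\|_*\,\mathcal C .
\end{equation}
An element of $\mathcal C_{k,l}$ has Frobenius norm at most one and has
$n=k+l+1$ factors. Suppose that each factor moves by at most $\eps/n$, in
Euclidean norm for $u$ and in operator norm for the others. Then the product
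moves by at most $\eps$ in Frobenius norm. So for $\eps\le1$ the set
$\mathcal C_{k,l}$ has an $\eps$-net of size $(4n/\eps)^{nN}$. Since
$\E\tr(JX)^2\le2\beta^2\|X\|_F^2/N$, Dudley's entropy bound gives
\[
\E\sup_{X\in\mathcal C_{k,l}}|\tr(JX)|
\le\frac K{\sqrt N}\int_0^1\sqrt{nN\log(4n/\eps)}\,d\eps\le Kn .
\]
Summing with weights $\kappa^{-k-l}$, we obtain
\begin{equation}\label{widthC}
\E\sup_{X\in\mathcal C}|\tr(JX)|\le K .
\end{equation}

\emph{Step 2: derivatives of the semigroup.} Let
$dY_t=-\nabla\Phi(Y_t)dt+\sqrt2\,d\mathsf B_t$ with $Y_0=y$, where $\mathsf B$ is
a Brownian motion. Denote its expectation by $\mathrm E_y$ and its semigroup by
$\mathsf P_t$. For smooth bounded $f,f'$ with bounded derivatives,
\begin{equation}\label{cov}
\Cov\big(f(Y),f'(Y)\big)=\int_0^\infty\la\nabla f\cdot\nabla\mathsf P_tf'\ra\,dt .
\end{equation}
The noise is additive and the drift has bounded derivatives, so $Y_t$ can be
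differentiated in $y$ along each path. Let $X_{t,s}$ solve
\[
\partial_tX_{t,s}=\big(-\Id+R\Lambda(Y_t)R\big)X_{t,s},\qquad X_{s,s}=\Id .
\]
Then $X_t=X_{t,0}$ is the Jacobian of $y\mapsto Y_t$. Gronwall's lemma, applied
to $e^{t-s}X_{t,s}$, gives
\begin{equation}\label{decay}
\|X_{t,s}\|_*\le e^{-\gamma(t-s)} .
\end{equation}

Put $\bar G(y)=\sum_i\Gamma_i((Ry)_i)$. Then $|\nabla\bar G|\le K$, and
$\nabla^2\bar G=R\diag(\Gamma''(Ry))R$ belongs to $K\mathcal C$. Differentiating
the flow twice and using variation of constants, we find
\begin{align*}
\nabla\mathsf P_t\bar G(y)&=\mathrm E_y\big[X_t^T\nabla\bar G(Y_t)\big],\\
\nabla^2\mathsf P_t\bar G(y)&=\mathrm E_y\Big[X_t^T\nabla^2\bar G(Y_t)X_t
+\int_0^tX_s^TR\diag(z_{t,s})RX_s\,ds\Big].
\end{align*}
Here $z_{t,s}=L'''(RY_s)\circ\big(RX_{t,s}^T\nabla\bar G(Y_t)\big)$, and $\circ$
is the entrywise product. We have $|z_{t,s}|\le Ke^{-\gamma(t-s)}$. By
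\eqref{ideal} and \eqref{decay}, it follows that
$|\nabla\mathsf P_t\bar G|\le Ke^{-\gamma t}$ and
$\nabla^2\mathsf P_t\bar G\in Ke^{-\gamma t}\mathcal C$.

Write $\mathsf D$ for the Jacobian, so that $\mathsf Db=\Lambda R$, and define
\[
w=\int_0^\infty\nabla\mathsf P_t\bar G\,dt,\qquad
\Theta=\int_0^\infty\mathsf D\mathsf P_tb\,dt
=\int_0^\infty\mathrm E_y[\Lambda(Y_t)RX_t]\,dt .
\]
We have shown that, at every point $y$,
\begin{equation}\label{three}
|w|\le K,\qquad \mathsf Dw\in K\mathcal C,\qquad\|\Theta\|_*\le K .
\end{equation}

\emph{Step 3: the third cumulant.} Let $M$ be symmetric with zero diagonal.
Insert \eqref{split} in the definition of $T_G$. By conditional independence, the
term $\eta\cdot M\eta$ does not contribute. Using \eqref{cov} in the second
equality, we get
\[
\tr(MT_G)=2\la\Gamma'(RY)\cdot Mb\ra+\Cov(b\cdot Mb,\bar G)=2\la F\cdot Mb\ra ,
\]
where $F(y)=\Gamma'(Ry)+\Lambda(y)Rw(y)$. Since $b$ is centered, another
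application of \eqref{cov} gives
\[
\tr(MT_G)=2\tr\big(M\,\la\mathsf DF\,\Theta^T\ra\big),
\]
with
\[
\mathsf DF=\diag\big(\Gamma''(Ry)+L'''(Ry)\circ Rw\big)R+\Lambda R\,\mathsf Dw .
\]
By \eqref{ideal} and \eqref{three}, $\mathsf DF\,\Theta^T\in K\mathcal C$ at every
point. By convexity the same holds for its average. Taking $M=J$ and using
\eqref{widthC} ends the proof.
\end{proof}

We can now prove the two propositions.

\begin{proof}[\bf Proof of Proposition \ref{fixed}]
Choose $\lambda$ with $2\beta\sqrt\alpha<\lambda<1/(2S^2)$. Let $\partial_{ij}$
be the derivative in the variable $A_{ij}=A_{ji}$, and let
\[
\mathcal L=\partial_t+\frac{\beta^2}{2N}\sum_{i<j}\partial_{ij}^2 .
\]
By Gaussian integration by parts,
$\frac d{dt}\E f(\sqrt tJ,t)=\E(\mathcal Lf)(\sqrt tJ,t)$ for $f=\delta$ and
$f=|\delta|^2$.

Assume that $\|A_V\|\le\lambda$. For additive $G$, put
$\delta_G=\la G\ra-\int G\,d\mu=\sum_{i,s}G_i(s)\delta_{i,s}$, so that
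$|\delta_G|\le K\|G\||\delta|$. The vector $\zeta=\la x\ra$ satisfies
$|\zeta|\le K|\delta|$. Now let $\|G\|\le1$. We have
$\partial_{ij}\delta_G=(Q_G)_{ij}$, where
\begin{equation}\label{Q}
Q_G=\Cov(G,xx^T)=T_G+c_G\zeta^T+\zeta c_G^T,\qquad\|Q_G\|_F\le K(1+|\delta|)
\end{equation}
by Lemma \ref{moments}. Also
\[
\partial_{ij}^2\delta_G=\Cov(G,x_i^2x_j^2)-2\la x_ix_j\ra(Q_G)_{ij},\qquad
\partial_t\delta_G=-\frac{\beta^2\bar v}2\Cov(G,|x|^2).
\]
The time derivative completes a square:
\[
\mathcal L\delta_G=\frac{\beta^2}{4N}\Big[\Cov\big(G,(|x|^2-N\bar v)^2\big)
-\Cov\Big(G,\sum_ix_i^4\Big)-2\sum_{i\ne j}\la x_ix_j\ra(Q_G)_{ij}\Big].
\]

Let $I$ be any set outside which $x_i^2$ is almost surely constant, and let
$G_0=\sum_{i\in I}x_i^2$. Then $\|G_0\|^2\le K|I|$ and
$|x|^2-N\bar v=(G_0-\la G_0\ra)+\delta_{G_0}$. The first term in the bracket is
therefore
\[
\Cov\big(G,(G_0-\la G_0\ra)^2\big)+2\delta_{G_0}\Cov(G,G_0).
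\]
By Lemma \ref{moments} and H\"older's inequality, its absolute value is at most
$K|I|(1+|\delta|)$. The second term is bounded by $K\sqrt N$. The third is
bounded by
$2\|\chi+\zeta\zeta^T\|_F\|Q_G\|_F\le K(\sqrt N+|\zeta|^2)(1+|\delta|)$. Every
unit vector $(G_i(s))_{i,s}$ defines an additive function with $\|G\|\le1$, so
\begin{equation}\label{Ldelta}
|\mathcal L\delta|\le K(1+|\delta|)\Big(\frac{|I|+|\zeta|^2}N+\frac1{\sqrt N}\Big).
\end{equation}

The last factor in \eqref{Ldelta} is always at most $K$. Applying \eqref{Q} to
the $(2S+1)N$ functions $\mathbf 1\{\sigma_l=s\}$, we obtain
\[
\mathcal L|\delta|^2=2\delta\cdot\mathcal L\delta
+\frac{\beta^2}N\sum_{i<j}|\partial_{ij}\delta|^2\le K(1+|\delta|^2).
\]
Since $\delta(0,0,\mu)=0$, Gronwall's lemma gives
$\E|\delta(\sqrt tJ,t,\mu)|^2\le K$ for all $t\in[0,1]$. This proves
\eqref{second}. If the $\mu_i$ are symmetric, then $x=\sigma$ and $\zeta=0$.
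Integrating the expectation of \eqref{Ldelta} over $t$ then gives \eqref{mean}.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{unif}]
Choose $\lambda$ with $2\beta<\lambda<1/(2S^2)$. To absorb the factor
$1+|\delta|$ in \eqref{Q}, we work with
\[
f_\mu(A)=\tfrac12\log\big(1+|\delta(A,1,\mu)|^2\big).
\]
Its derivative at $A$ in a symmetric direction $A'$ is
\[
df_\mu(A)[A']=\frac{\tr(A'Q_G)}{2\sqrt{1+|\delta|^2}},\qquad\text{where}\quad
G_i(s)=\frac{\delta_{i,s}}{\sqrt{1+|\delta|^2}},\quad\|G\|\le1 .
\]
If $\|A\|\le\lambda$, then \eqref{Q} and Lemma \ref{moments} give
\begin{equation}\label{df}
|df_\mu(A)[A']|\le|\tr(A'T_G)|+K\|A'\|\le K\|A'\|_F .
\end{equation}

We use the rotation argument of Maurey and Pisier \cite{Pis}. Let $J'$ be an
independent copy of $J$, and let $J_a=J\sin a+J'\cos a$ for $0\le a\le\pi/2$. For
each $a$, the pair $(J_a,\frac d{da}J_a)$ has the law of $(J,J')$. Hence
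\[
\E\sup_\mu\big(f_\mu(J)-\E f_\mu(J)\big)
\le\E\sup_\mu\big(f_\mu(J)-f_\mu(J')\big)
\le\frac\pi2\,\E\sup_\mu|df_\mu(J)[J']| .
\]
The right side is at most $K$, by the first inequality in \eqref{df} and by Lemma
\ref{width} applied conditionally on $J$. Also $\sup_\mu\E f_\mu(J)\le K$, by
\eqref{second} with $\alpha=1$. Thus $\E\sup_\mu f_\mu(J)\le K$. By \eqref{df},
the function $\sup_\mu f_\mu$ is $K$-Lipschitz on $\{\|A\|\le\lambda\}$, and
\eqref{conc} completes the proof.
\end{proof}

\section{The TAP error for the Ghatak-Sherrington model}\label{sec3}

This section proves Theorem \ref{lower} and then Theorem \ref{upper}. By
enlarging $K$, we may assume that $N$ is large.

The law $\rho_{y,d}$ extends continuously to $d\in[-\infty,\infty]$. It is
carried by $\{0\}$ when $d=-\infty$ and by $\{\pm S\}$ when $d=+\infty$. So for
fixed $J$ the errors \eqref{err} extend continuously to
$D\in[-\infty,\infty]^N$, and we may use infinite crystal fields in lower bounds.
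Note that
\begin{equation}\label{vanish}
r^p_i=0\quad\text{whenever }D_i=\pm\infty .
\end{equation}

Let $\beta>0$ be arbitrary. Set $\lambda=1/(4S^2)$, fix $\alpha\in(0,1]$ with
$2\beta\sqrt\alpha\le\lambda/4$, and let $n=\lfloor\alpha N/3\rfloor$. Let
$\iota\in(0,\alpha/3]$ be a small number, to be chosen last. Fix disjoint sets of
sites $I,B,C$ with
\[
|I|\le\iota N,\qquad|B|=|C|=n,
\]
and put $V=I\cup B\cup C$. The event $\Omega=\{\|J_V\|\le\lambda/2\}$ is
overwhelming. Until $\iota$ is chosen, all constants depend only on $\beta$ and
$S$.

We will create the error on $I$ by choosing which sites of $B$ to occupy. For
$\tau\in\{\pm1\}^B$, let $B_+=\{j\in B:\tau_j=1\}$. Write $\phi_0=\phi(0,0)$ and
define
\[
a_\tau=\frac{\beta^2}N\big(S^2|B_+\cup C|+\phi_0|I|\big),\qquad
D^\tau_i=\begin{cases}-a_\tau/2,&i\in I,\\ +\infty,&i\in B_+\cup C,\\
-\infty,&\text{otherwise.}\end{cases}
\]
Let $\mu^\tau_i$ be uniform on $\Sigma$, on $\{\pm S\}$ and on $\{0\}$ in these
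three cases. Then $a_\tau=\beta^2\bar v$, and the Gibbs measure with couplings
$A$ and fields $(D^\tau,0)$ is $P_{A,1,\mu^\tau}$. We denote its average by
$\la\cdot\ra_A$, also when $A$ has a nonzero diagonal. It satisfies
$\la\sigma\ra_A=0$. For $A$ with zero diagonal, let $p(A,\tau)$ be its vector of
second moments and $r(A,\tau)$ its error $r^p$. By \eqref{vanish}, $r(A,\tau)$ is
supported on $I$, and it depends only on $A_V$.

\begin{lemma}\label{lip}
For each $\tau$, the maps $p(\cdot,\tau)$ and $r(\cdot,\tau)$ are $K$-Lipschitz
on $\{\|A_V\|\le\lambda\}$, from the Frobenius norm to the Euclidean norm.
\end{lemma}

\begin{proof}
The derivative of $u\cdot p$ in the direction $A'$ is $\frac12\tr(A'T_G)$ with
$G=\sum_iu_i\sigma_i^2$. Lemma \ref{moments} gives the claim for $p$. The
derivatives of $\phi$ are covariances of bounded variables, so it remains to show
that $W_Vp$ is Lipschitz. For $W^0$ this follows from $\|W^0\|=\beta^2$. For
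$W^1$, the row sums of $W_V$ are at most $\lambda^2$, so $\|W_V\|\le\lambda^2$.
The derivative of $W_V$ contributes the vector with entries
$2\sum_{j\in V}A_{ij}A'_{ij}p_j$, whose norm is at most $2S^2\lambda\|A'\|_F$.
\end{proof}

From now on fix a unit vector $u\in\R^I$, and let
\[
G=\sum_{i\in I}u_i\sigma_i^2 .
\]
The next lemma shows that correlations between the couplings to a set of Ising
spins act like a direct interaction. Let $U,U'$ be disjoint sets of sites, and
let $M$ be a symmetric matrix supported on $U\times U$ with $\|M\|<1$. We write
$J[M;U,U']$ for the symmetric matrix obtained from $J$ by replacing the block
$J_{UU'}$ with $(\Id+M)^{1/2}J_{UU'}$. Since $|\sqrt{1+a}-1|\le|a|$ for $|a|<1$,
\begin{equation}\label{close}
\|J[M;U,U']-J\|_F\le2\|M\|_F\|J_{UU'}\| .
\end{equation}

\begin{lemma}\label{exchange}
There exists $\eps_0>0$ with the following property. Fix $\tau$ and disjoint sets
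$U\subset V$ and $U'\subset B_+\cup C$. Let $M$ be a symmetric matrix supported
on $U\times U$, depending only on the couplings outside the block $J_{UU'}$, with
$\|M\|_F\le\eps_0$. Then, with $\theta'=\beta^2S^2|U'|/N$,
\[
\big|\E\la G\ra_{J[M;U,U']}-\E\la G\ra_{J+\theta'M}\big|\le K/N .
\]
\end{lemma}

\begin{proof}
Let $A_t=J[tM;U,U']+(1-t)\theta'M$. By \eqref{close}, if $\eps_0$ is small, then
$\|(A_t)_V\|\le\lambda$ on $\Omega$ for all $t\in[0,1]$. Given the other
couplings, the columns of $(A_t)_{UU'}$ are independent centered Gaussian vectors
with covariance $\beta^2(\Id+tM)/N$. Gaussian interpolation gives
\[
\frac d{dt}\E\la G\ra_{A_t}
=\frac{\beta^2}{2N}\E\sum_{j\in U'}\sum_{i,k\in U}M_{ik}\,
\partial_{ij}\partial_{kj}\la G\ra_{A_t}
-\frac{\theta'}2\E\Cov(G,\sigma\cdot M\sigma).
\]
Since $\sigma_j^2=S^2$ for $j\in U'$ and $\la\sigma\ra=0$,
\[
\partial_{ij}\partial_{kj}\la G\ra
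=S^2\Cov(G,\sigma_i\sigma_k)-\chi_{ij}(T_G)_{kj}-\chi_{kj}(T_G)_{ij}.
\]
The covariance terms cancel, and we are left with
\[
\frac d{dt}\E\la G\ra_{A_t}
=-\frac{\beta^2}N\E\sum_{j\in U'}\sum_{k\in U}(M\chi)_{kj}(T_G)_{kj}.
\]
On $\Omega$, the double sum is bounded by $\|M\|_F\|\chi\|\|T_G\|_F\le K$.
\end{proof}

We now plant a bias in the disorder. Let $U=I\cup C$, and define a symmetric
matrix $M$ by
\[
M_{ik}=M_{ki}=u_iJ_{ik}\,\mathbf 1\{\|J_{IC}\|\le\lambda\},\qquad i\in I,\ k\in C,
\]
with all other entries zero. Then $\|M\|_F^2\le2\lambda^2\le1$. Let $\tau$ be
uniform on $\{\pm1\}^B$ and independent of $J$. For $\eps\in(0,1/2]$, let
$\tilde J$ be the symmetric matrix obtained from $J$ by setting
\[
(\tilde J_{ij})_{i\in U}=(\Id+\eps\tau_jM)^{1/2}(J_{ij})_{i\in U},\qquad j\in B .
\]
By \eqref{close}, $\|\tilde J-J\|_F\le K\eps$ on $\Omega$. We always take $\eps$
below a small constant depending on $\beta$ and $S$, so that
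$\|\tilde J_V\|\le\lambda$ on $\Omega$. Once the signs $\tau$ are forgotten, the
bias disappears to first order.

\begin{lemma}\label{entropy}
The relative entropy of the law of $\tilde J$ with respect to the law of $J$ is
at most $K\eps^4N$.
\end{lemma}

\begin{proof}
Condition on the couplings outside the block $J_{UB}$, which are the same for $J$
and $\tilde J$. After multiplication by $\sqrt N/\beta$, the $n$ columns of
$\tilde J_{UB}$ are independent, with density $\ell=(\ell_++\ell_-)/2$ relative
to the standard Gaussian measure. Here $\ell_\pm$ is the relative density of the
centered Gaussian law with covariance $\Id\pm\eps M$. Diagonalizing $M$, we find
for $a,a'\in\{\pm1\}$ and a standard Gaussian vector $Z$ that
\[
\E\,\ell_a(Z)\ell_{a'}(Z)=\det(\Id-aa'\eps^2M^2)^{-1/2}
=1+\tfrac12aa'\eps^2\|M\|_F^2+O(\eps^4).
\]
The implied constant is universal, because $\|M\|_F\le1$. Averaging over $a$ and
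$a'$ gives $\E\ell(Z)^2\le1+K\eps^4$. By Jensen's inequality, the relative
entropy of one column is at most $\log\E\ell(Z)^2\le K\eps^4$.
\end{proof}

The field $D^\tau$, which knows the signs, does detect the bias at first order.

\begin{lemma}\label{gain}
There exists $c>0$, depending only on $\beta$ and $S$, such that
\[
\E\,u\cdot r(\tilde J,\tau)\ge c\,\eps-K\big(\eps^2+\iota+N^{-1/2}\big).
\]
Moreover, $\E|r(J,\tau)|\le K$ for every fixed $\tau$.
\end{lemma}

\begin{proof}
We fix $\tau$ and average over it at the end. Put $\theta=\beta^2S^2n/N$ and
$\theta_+=\beta^2S^2|B_+|/N$.

\emph{Step 1: the second moments move.} The spins in $B\setminus B_+$ vanish, so
$\la\cdot\ra_{\tilde J}=\la\cdot\ra_{J[\eps M;U,B_+]}$. By Lemma \ref{exchange},
\[
\E\la G\ra_{\tilde J}=\E\la G\ra_{J+\eps\theta_+M}+O(1/N).
\]
On $\Omega$, adding $\eps\theta_+M$ multiplies row $i$ of the block $J_{IC}$ by
$1+\eps\theta_+u_i$. In other words, $J+\eps\theta_+M=J[M';I,C]$, where $M'$ is
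diagonal with entries $(1+\eps\theta_+u_i)^2-1$ for $i\in I$. A second
application of Lemma \ref{exchange} gives
\[
\E\la G\ra_{\tilde J}=\E\la G\ra_{J+\theta M'}+O(1/N).
\]
The matrix $\theta M'$ adds to the Hamiltonian the additive function
\[
G'=\eps\theta\theta_+G+\tfrac12\eps^2\theta\theta_+^2\sum_{i\in I}u_i^2\sigma_i^2 .
\]
Consider $t\mapsto\la G\ra_{J+t\theta M'}$ on $\Omega$. By Lemma \ref{moments},
its derivative at zero is
$\Cov(G,G')\ge\eps\theta\theta_+/K-K\eps^2$. Its second derivative is a third
cumulant of $G,G',G'$, and so is bounded by $K\eps^2$. Finally, \eqref{mean}
shows that $\E\la G\ra_J$ is within $K(\iota+N^{-1/2})$ of $\phi_0\sum_iu_i$.
Altogether,
\begin{equation}\label{moves}
\E\sum_{i\in I}u_i\big(p_i(\tilde J,\tau)-\phi_0\big)
\ge\frac{\eps\theta\theta_+}K-K\big(\eps^2+\iota+N^{-1/2}\big).
\end{equation}

\emph{Step 2: the TAP prediction does not move.} Let $p$ and $W$ be computed from
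$\tilde J$. For $i\in I$ we have $\xi_i=0$ and $2\Delta_i=\omega_i+\omega_i'$,
where
\begin{align*}
\omega_i&=S^2\sum_{j\in B_+\cup C}\Big(W_{ij}-\frac{\beta^2}N\Big),\\
\omega_i'&=\sum_{k\in I}W_{ik}(p_k-\phi_0)
+\phi_0\sum_{k\in I}\Big(W_{ik}-\frac{\beta^2}N\Big).
\end{align*}
Because $M_{ii}=0$, the variables $\tilde J_{ij}$, $j\in B$, are independent
centered Gaussians of variance $\beta^2/N$ given $J_U$. So row $i$ of $\tilde J$
has the same law as row $i$ of $J$. For both choices of $W$, it follows that
$\E\omega_i=0$ and $\E\omega_i^2\le K/N$. By Taylor's formula,
\[
|\E\phi(0,\omega_i/2)-\phi_0|\le K/N .
\]
Next, $\E\sum_{k\in I}(p_k-\phi_0)^2\le K$. For the couplings $J$ this is
\eqref{second}, and Lemma \ref{lip} transfers it to $\tilde J$. Since
$\E\|W_I\|_F^2\le K\iota^2$, the first part of the vector $\omega'$ has expected
norm at most $K\iota$. Each coordinate of the second part has second moment at
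most $K|I|/N^2$. Hence $\E|\omega'|\le K\iota$, and
\begin{equation}\label{stays}
\Big|\E\sum_{i\in I}u_i\big(\phi(0,\Delta_i)-\phi_0\big)\Big|
\le K\big(\iota+N^{-1/2}\big).
\end{equation}

The first claim follows from \eqref{moves} and \eqref{stays}, since $\theta_+$ has
mean $\theta/2\ge1/K$. For the second, use the estimates of Step 2 with $\eps=0$
in the inequality $|r_i|\le|p_i-\phi_0|+K|\omega_i|+K|\omega_i'|$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{lower}]
For a unit vector $u\in\R^I$, define
\[
\Psi_u(A)=\max_{\tau\in\{\pm1\}^B}u\cdot r(A,\tau).
\]
By Lemma \ref{lip}, this function is $K$-Lipschitz on $\{\|A_V\|\le\lambda\}$.
Combining \eqref{transport} with Lemmas \ref{entropy} and \ref{gain}, we get
\[
\E\Psi_u(J)\ge\E\Psi_u(\tilde J)-K\eps^2-K/N
\ge c\,\eps-K\big(\eps^2+\iota+N^{-1/2}\big).
\]
Fix $\eps$ so small that $K\eps\le c/2$. Then there are $c_0,\iota_0>0$ such that
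$\E\Psi_u(J)\ge4c_0$ for all $\iota\le\iota_0$, all unit $u\in\R^I$ and all large
$N$. By \eqref{conc}, for some $c_1>0$,
\begin{equation}\label{oneu}
\mathbb P\big(\Omega\cap\{\Psi_u(J)<2c_0\}\big)\le2e^{-c_1N}.
\end{equation}
By the second claim of Lemma \ref{gain}, by \eqref{conc}, and by a union bound
over the $2^n$ values of $\tau$, there is $K_0\ge c_0$ such that
\begin{equation}\label{radius}
\mathbb P\big(\Omega\cap\{\max_\tau|r(J,\tau)|>K_0\}\big)\le2e^{-N}.
\end{equation}
None of $c_0,c_1,K_0$ depends on $\iota$.

The unit sphere of $\R^I$ has a $(c_0/K_0)$-net with at most
$(3K_0/c_0)^{\iota N}$ points. We now choose $\iota\le\iota_0$ so that this number
is at most $e^{c_1N/2}$. When $\max_\tau|r(J,\tau)|\le K_0$, the map
$u\mapsto\Psi_u(J)$ is $K_0$-Lipschitz. So \eqref{oneu} and \eqref{radius} show
that the event
\begin{equation}\label{block}
\big\{\Psi_u(J)\ge c_0\text{ for all unit vectors }u\in\R^I\big\}
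\end{equation}
is overwhelming.

Finally, partition the sites into $k=\lceil2/\iota\rceil$ deterministic sets of
size at most $\iota N$, and choose $B$ and $C$ for each of them. The intersection
of the $k$ events \eqref{block} is overwhelming. On it, let $u\in\R^N$ be any unit
vector. Its restriction to some set $I$ of the partition has norm at least
$k^{-1/2}$. The errors $r(J,\tau)$ associated with this set vanish outside $I$.
Hence some $\tau$ satisfies
\[
u\cdot r^p(D^\tau,0)\ge c_0k^{-1/2}.
\]
By continuity, a finite crystal field achieves half of this bound.
\end{proof}

For the upper bound we need to compare the two Onsager corrections.

\begin{lemma}\label{onsager}
For every $\beta>0$, the event that $|(W^1-W^0)v|\le K$ for all
$v\in[0,S^2]^N$ is overwhelming.
\end{lemma}

\begin{proof}
Since $W^0-\E W^1=(\beta^2/N)\Id$, we may replace $W^0$ by $\E W^1$. By scaling
and convexity, it is enough to bound $u\cdot(W^1-\E W^1)v$ for $v\in\{0,1\}^N$ and
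for $u$ in a $1/2$-net of the unit sphere. There are at most $10^N$ such pairs.
For each of them,
\[
u\cdot(W^1-\E W^1)v=\frac{\beta^2}N\sum_{i<j}(u_iv_j+u_jv_i)(g_{ij}^2-1).
\]
The coefficients $u_iv_j+u_jv_i$ are bounded by $2$, and their squares sum to at
most $2N$. By Bernstein's inequality, for $t\ge1$ this variable exceeds
$\beta^2t$ with probability at most $2e^{-tN/K}$. Take $t$ large.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{upper}]
We work on the intersection of $\{\|J\|\le3\beta\}$ with the events of
Proposition \ref{unif} and Lemma \ref{onsager}. Let $D,h\in\R^N$, and first take
$W=W^0$. Regard $\xi$ and $\Delta$ as functions of a free variable
$(m,p)\in[-S,S]^N\times[0,S^2]^N$, and consider
\[
\mathcal T(m,p)=\big(\psi(\xi_i,\Delta_i),\phi(\xi_i,\Delta_i)\big)_{i\le N}.
\]
This map sends the box to itself. It is $K$-Lipschitz uniformly in $D$ and $h$,
because $\psi$ and $\phi$ are Lipschitz, $\|J\|+\|W^0\|\le K$, and the entries of
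$W^0v$ are bounded. By Brouwer's theorem it has a fixed point.

Let $(\bar m,\bar p)$ be any fixed point, with fields $\bar\xi,\bar\Delta$, and
let $\mu_i=\rho_{\bar\xi_i,\bar\Delta_i}$. Then $\mu_i$ has moments $\bar m_i$ and
$\bar p_i$, so that
\[
\bar\xi=h+J\bar m-\beta^2\bar v\,\bar m,\qquad
\bar\Delta_i=D_i+\beta^2\bar v/2 .
\]
Expanding $x=\sigma-\bar m$, we find
\[
\frac12x\cdot Jx-\frac{\beta^2\bar v}2|x|^2
+\sum_i\big(\bar\xi_i\sigma_i+\bar\Delta_i\sigma_i^2\big)
=H_N(\sigma)+\text{const}.
\]
Thus $P_{J,1,\mu}$ is exactly the Gibbs measure of \eqref{ham}. Proposition
\ref{unif} applies although $\mu$ depends on $J$, and it shows that the true
moments satisfy $|m-\bar m|+|p-\bar p|\le K$. Consequently,
\[
|(m,p)-\mathcal T(m,p)|\le|(m,p)-(\bar m,\bar p)|
+|\mathcal T(\bar m,\bar p)-\mathcal T(m,p)|\le K .
\]
This proves the theorem for $W^0$. By Lemma \ref{onsager}, passing to $W^1$
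changes $\xi$ and $\Delta$, and hence the errors, by at most $K$ in Euclidean
norm.
\end{proof}

\section{Proof of Proposition \ref{lowT}}\label{sec4}

Gufler, Schertzer and Schmidt \cite{GSS} showed that the Hessian of the TAP free
energy of the SK model can have positive eigenvalues at specially chosen
magnetizations. We use the crystal field to produce such a direction at zero
magnetization, and then compare with the convexity of the true free energy.

\begin{proof}
By continuity we may take all $D_i$ infinite. The spins then lie in
$\{0,\pm S\}$. Dividing them by $S$ replaces $\beta$ by $\beta S^2$ and divides
$r^m$ by $S$, so we may assume that $S=1$ and $\beta\ge2/3$.

Fix a set $V$ of $n=\lfloor4N/(9\beta^2)\rfloor$ sites. Adding to $J_V$ an
independent Gaussian diagonal, whose norm tends to zero in probability, gives a
multiple $\hat J$ of a GOE matrix. Its largest eigenvalue tends to $4/3$ in
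probability. Let $z\in\R^V$ be the corresponding eigenvector, with $|z|^2=n$ and a
random sign. It is uniform on its sphere. Define
\[
U=\{i\in V:|z_i|>1/2\},\qquad f_i=z_i\mathbf 1\{i\in U\}.
\]
Let $Z$ be a standard Gaussian variable. By the law of large numbers, in
probability,
\[
\frac{|U|}n\to a_0=\mathbb P(|Z|>\tfrac12)=0.617\ldots,\qquad
\frac{|f|^2}n=\frac{f\cdot z}n\to a_2=\E Z^2\mathbf 1\{|Z|>\tfrac12\}=0.969\ldots,
\]
and $\sum_if_i^6\le16n$ with probability tending to one.

Let $f^\perp$ be the projection of $f$ on $z^\perp$. Given $z$ and the
eigenvalues, the other eigenvectors form a uniformly distributed orthonormal
basis of $z^\perp$. The other eigenvalues are bounded and their average tends to
zero, so $f^\perp\cdot\hat Jf^\perp=o(n)$ in probability. Therefore
\[
\frac{f\cdot Jf}{|f|^2}\to\frac43a_2>1.29,\qquad
1+\frac{\beta^2|U|}N\to1+\frac49a_0<1.28 .
\]
With probability tending to one, we thus have $\|J\|\le3\beta$, $|f|^2\ge n/2$,
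the conclusion of Lemma \ref{onsager}, and
\begin{equation}\label{unstable}
\Big(1+\frac{\beta^2|U|}N\Big)|f|^2-f\cdot Jf\le-\frac{|f|^2}{100}.
\end{equation}

Set $D_i=+\infty$ on $U$ and $D_i=-\infty$ elsewhere, and fix $\eps>0$. The map
\[
h\longmapsto\eps f-Jm(h)+(Wv(h))\circ m(h)
\]
is bounded and continuous on $\R^N$, so it has a fixed point $h$. For this field
$\xi=\eps f$, and hence $r^m=m-\tanh(\eps f)$ entrywise. The logarithm of the
partition function is convex and even in $h$, so $h\cdot m\ge0$. We also have
$v_j\le\mathbf 1\{j\in U\}$. With Lemma \ref{onsager}, this gives
\[
0\le h\cdot m\le\eps f\cdot m-m\cdot Jm+\frac{\beta^2|U|}N|m|^2+K\sqrt N .
\]
Writing $m=\eps f+y$ and using \eqref{unstable}, we obtain
\[
\frac{\eps^2|f|^2}{100}\le K\big(\eps|f||y|+|y|^2+\sqrt N\big).
\]
So there is $c>0$, independent of $\eps$, such that $|y|\ge c\eps\sqrt N$ once $N$
is large. On the other hand,
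$|\tanh(\eps f)-\eps f|\le\eps^3(\sum_if_i^6)^{1/2}\le4\eps^3\sqrt N$. Choosing
$\eps^2=c/8$ gives $|r^m|\ge c\eps\sqrt N/2$.
\end{proof}

\end{document}
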